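# Hausdorff-Optimal Strategies for Losing States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game on a finite graph, a player who cannot force a win may aim to be admissible, or to be optimal against a uniformly random opponent. We connect these two criteria through the Hausdorff measures $\mathcal H^\alpha$, $0\le\alpha\le1$, of sets of plays. Our main result concerns goals that are Borel, prefix-independent and concave, such as parity and Rabin goals. For these, a single positional strategy minimizes the $\mathcal H^\alpha$-measure of the lost plays for all $\alpha$ at once. This remains true when some states belong to a third, hostile player.

For the same goals and without hostile states, the dimension of the won plays can be maximized at the same time, although this may take infinite memory. The resulting strategies are both admissible and optimal. For parity goals without hostile states, the least dimension of the lost plays can be approximated in quasi-polynomial time.

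## 1 Introduction

Games on finite graphs model a controller, Player 1, interacting with an environment, Player 2. From many states the controller cannot guarantee its goal, and it has to act nonetheless. Faella [Fae08] compares two prescriptions for such states. One is to use an *admissible* strategy, which no other strategy dominates. The other is to assume that Player 2 moves uniformly at random, and to use an *optimal* strategy. He shows that neither criterion implies the other.

By his characterization, admissibility depends only on whether the sets of won and lost plays are empty after each history. Optimality depends only on their probability. Neither criterion can tell two nonempty null sets apart.

**Example 1.** Player 1 chooses $k\in\{2,3\}$, and then Player 2 tosses coins. The goal is to reach an absorbing target, which is entered as soon as $k$ consecutive heads occur. Both choices are admissible, since Player 2 may help after one and obstruct after the other. Both win with probability 1, and both lose a meager set of continuum many plays. Yet $k=2$ is clearly preferable. Hausdorff dimension detects this: the lost plays have dimension $\log_2\frac{1+\sqrt5}2\approx0.69$ for $k=2$, and about $0.88$ for $k=3$.

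We ask whether Player 1 can be optimal at all the scales between emptiness and probability at once, and how much memory this takes.

**Measuring the plays.** Let the distance between two plays be the probability of their longest common prefix. This gives a Hausdorff measure $\mathcal H^\alpha$ for each $\alpha\in[0,1]$. The measure $\mathcal H^1$ is probability, and $\mathcal H^0$ vanishes only on the empty set. We call a strategy *Hausdorff-optimal* if, after every history, it minimizes all these measures of the lost plays and maximizes the dimension of the won plays. In Section 3 we show that this criterion strictly refines admissibility and optimality together.

The closest earlier work is by Carayol and Serre [CS20]. They grade a strategy by the cardinality or the Baire category of its lost plays, in games with both Nature and a hostile player. Neither grading separates the choices in Example 1. In entropy games [ACD+16, AGGG19], positional strategies optimize the growth rate of the set of all plays. Those games have no winning condition, and they optimize an exponent rather than a measure. When there are no choices to make, the Hausdorff dimension and measure of $\omega$-regular sets were determined by Merzenich and Staiger [MS94].

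**Memory.** Our main result, Theorem 3, assumes that the goal is Borel, prefix-independent and concave. It provides one positional strategy that minimizes the $\mathcal H^\alpha$-measure of the lost plays for every $\alpha$, even if there is also a hostile player.

The two ends of this scale have been studied separately. Concave prefix-independent goals have positional winning strategies [Kop06]. If measurable, they also have positional optimal strategies, a fact that extends to quantitative payoffs [Gim07, GK23]. To our knowledge, the result for $0<\alpha<1$ is new even for parity goals, and so is the existence of one strategy for all exponents. The strategy minimizes the exact measure at the critical exponent, as well as the dimension.

The proof uses several known ideas: the description of Hausdorff dimension by bets [Lut03], Kopczyński's induction on edges [Kop06], and Martin's method of extracting a strategy from an auxiliary game [Mar98]. Other auxiliary games for Hausdorff dimension appear in [CFJ20].

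Without a hostile player, we deduce that the same goals admit Hausdorff-optimal strategies, which use memory only where the probability of winning is zero (Theorem 4). We then give an algorithm for parity goals (Theorem 5).

## 2 Definitions

A *game* is a tuple $G=(S_1,S_2,S_3,\delta,C,F)$. The finite set of states $S$ is the disjoint union of $S_1,S_2,S_3$, and Player $i$ moves in $S_i$. Every state has a successor in the edge relation $\delta\subseteq S\times S$. The map $C:S\to\mathbb N$ is a coloring and $F\subseteq\mathbb N^\omega$ is the *goal*. Player 3 is the hostile player. A game is *plain* if $S_3=\emptyset$; the plain games are those of [Fae08].

The length $|u|$ of a finite path $u$ is its number of edges, and states are paths of length 0. A *play* is an infinite path. It is *won* if its color sequence is in $F$, and *lost* otherwise. We write $[u]$ for the set of plays extending $u$. If $x$ starts in $\mathrm{last}(u)$, then $u\cdot x$ is the concatenation with the shared state written once.

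**Goals.** A goal is *prefix-independent* if adding or removing a finite prefix does not affect membership. For nonempty finite words $y_i$, the word $y_0y_1y_2\cdots$ is a *shuffle* of $y_0y_2\cdots$ and $y_1y_3\cdots$. A goal is *concave* if its complement is closed under shuffles. Büchi, co-Büchi, parity and Rabin goals are Borel, prefix-independent and concave. So are lower bounds on the limsup average color, and countable unions of all such goals.

**Strategies.** A strategy maps each finite path to a successor of its last state. It is *positional* if it depends only on that state. We write $\sigma$ for strategies of Player 1 and $\tau$ for those of Player 3.

The set $\mathrm{Out}(u,\sigma,\tau)$ contains the plays that extend $u$ and afterwards follow $\sigma$ in $S_1$ and $\tau$ in $S_3$. It splits into $\mathrm{Won}(u,\sigma,\tau)$ and $\mathrm{Lost}(u,\sigma,\tau)$. Subsets of such a set are called *playable*. In plain games we omit $\tau$.

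**Weights.** A state is *branching* if it is in $S_2$ and has at least two successors. A *weighting* consists of:

- a map $\lambda:\delta\to(0,1]$, equal to 1 on edges that leave non-branching states;
- a set $K\subseteq S$ of *checkpoints*, containing all branching states.

The weight $\lambda(u)$ of a path is the product of the weights of its edges, and $\lambda(U)=\sum_{u\in U}\lambda(u)$.

A *cover* of a set $X$ of plays is a set of finite paths that contains a prefix of each member of $X$. It is an *$n$-cover* if all its members have length at least $n$ and end in $K$. The set $X$ is *null* if it has covers of arbitrarily small weight. With $\inf\emptyset=\infty$, put
$$\mu(X)=\sup_n\ \inf\{\lambda(U): U\text{ is an $n$-cover of }X\}.$$

**Hausdorff measures.** Let $p(v,w)$ be the inverse of the number of successors of $v$ if $v\in S_2$, and 1 otherwise. For $0\le\alpha<1$, let $\mathcal H^\alpha$ be the measure $\mu$ given by $\lambda=p^\alpha$, with the branching states as checkpoints. Let $\mathcal H^1$ be given by $\lambda=p$ and $K=S$. On playable sets, $\mathcal H^1$ is outer probability against a uniformly random Player 2.

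An *atom* is a play that visits branching states finitely often. On playable sets without atoms, $\mathcal H^\alpha$ is the usual Hausdorff measure for the distance described in the introduction. An atom has positive probability, as it stands for a whole interval of random seeds. Accordingly, our definition gives it infinite measure when $\alpha<1$.

We set $\dim\emptyset=-1$ and, for $X\neq\emptyset$,
$$\dim X=\inf\big(\{\alpha\in[0,1]:\mathcal H^\alpha(X)=0\}\cup\{1\}\big).$$

### 2.1 Good Strategies

We recall four criteria for plain games from [Fae08]. A strategy $\sigma$ is:

- *subgame perfect* if $\mathrm{Lost}(u,\sigma)=\emptyset$ for every $u$ from which some strategy achieves this;
- *c-perfect* if $\mathrm{Won}(u,\sigma)\neq\emptyset$ for every $u$ from which some strategy achieves this;
- *admissible* if no strategy wins on a strictly larger set of pairs made of an initial state and a strategy of Player 2;
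- *optimal* if it maximizes the probability of winning from every state.

By [Fae08, Theorem 2], $\sigma$ is admissible if and only if the first two conditions hold for all $u$ consistent with $\sigma$.

We add three criteria, of which the last two concern plain games only. A strategy $\sigma$ is:

- *$\alpha$-optimal* if it minimizes $\sup_\tau\mathcal H^\alpha(\mathrm{Lost}(u,\sigma,\tau))$ for every finite path $u$;
- *dimension-maximal* if it maximizes $\dim\mathrm{Won}(u,\sigma)$ for every finite path $u$;
- *Hausdorff-optimal* if it is dimension-maximal and $\alpha$-optimal for all $\alpha\in[0,1]$.

Example 3 in the Appendix explains why only the dimension of the won plays is maximized.

## 3 Comparing Winning Criteria

We begin with basic properties of the measures. We will often use Kraft's inequality in the following form. Let $T$ be a prefix-closed set of paths from $v$, and let $a:T\to[0,\infty)$ satisfy $a(u)\ge\sum_{uw\in T}a(uw)$. Then
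$$\sum_{u\in U}a(u)\le a(v)\qquad\text{for every prefix-free }U\subseteq T.\tag{1}$$

**Lemma 1.** *For every weighting:*

1. *$\mu$ is monotone and countably subadditive;*
2. *if all plays of $X$ start in $v=\mathrm{last}(u)$, then $\mu(u\cdot X)=\lambda(u)\mu(X)$ and $\mu(X)=\sum_w\mu(X\cap[vw])$;*
3. *$\mu(X)=0$ if and only if $X$ is null.*

*Proof.* Item 1 follows by taking unions of $n$-covers. Item 2 follows by prefixing covers with $u$, and by splitting them according to their first edge.

In item 3, "only if" is immediate. For the converse, let $m$ be the least edge weight, and let $U$ be a cover with $\lambda(U)<m^n$. Every $u\in U$ has more than $n$ edges of weight less than 1, and these edges leave branching states. Cutting each $u$ just before its last such edge gives an $n$-cover of weight at most $\lambda(U)/m$. ∎

**Lemma 2.** *Let $X$ be playable and $0\le\alpha<\beta\le1$. If $\mathcal H^\alpha(X)<\infty$, then $\mathcal H^\beta(X)=0$.*

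*Proof.* Consider the prefixes of members of $X$ that end in a branching state. A member of $X$ is determined by the choices of Player 2. Hence, for each $k$, only finitely many of these prefixes make at most $k$ visits to branching states. Those of length at least $n$ therefore satisfy $p(u)\le\varepsilon_n$, where $\varepsilon_n\to0$. An $n$-cover $U$ made of such prefixes has $p^\beta(U)\le\varepsilon_n^{\beta-\alpha}p^\alpha(U)$. ∎

Thus a playable set has measure $\infty$ below its dimension and measure 0 above it. On playable sets, dimension is monotone and unaffected by adding a prefix, and the dimension of a countable union is the supremum of the dimensions. A set of positive probability has dimension 1. A single play has dimension 1 if it is an atom, and 0 otherwise.

**Theorem 1.** *In a plain game with a Borel goal, every Hausdorff-optimal strategy is subgame perfect, c-perfect, admissible and optimal. These four properties together do not imply Hausdorff-optimality.*

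*Proof.* Only the empty set has $\mathcal H^0$-measure zero, so 0-optimal strategies are subgame perfect. Only the empty set has negative dimension, so dimension-maximal strategies are c-perfect. Admissibility follows from Faella's characterization, and 1-optimal strategies are optimal.

In Example 1, the choice $k=3$ has all four properties, but it is not $\frac34$-optimal. ∎

### 3.1 Dimension-Maximal Strategies

Fix a plain game with a prefix-independent goal, and let $t(v)=\sup_\sigma\dim\mathrm{Won}(v,\sigma)$. The function $t$ does not increase along edges, and $\sup_\sigma\dim\mathrm{Won}(u,\sigma)=t(\mathrm{last}(u))$.

Call $v$ *hard* if $t(v)>0$ and no won play from $v$ is an atom. If $w$ is reachable from a hard state $v$ and $t(w)=t(v)$, then $w$ is hard too. The next lemma lets Player 1 come close to $t(v)$ while always leaving room for a better attempt. We write $\mathrm{Pref}(Y)$ for the set of finite prefixes of members of $Y$.

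**Lemma 3.** *Let $v$ be hard and $\beta<t(v)$. There are a strategy $\sigma$ and a nonempty set $Y\subseteq\mathrm{Won}(v,\sigma)$ with $\dim Y>\beta$, such that every $u\in\mathrm{Pref}(Y)$ extends to a path $u'w$ with*
$$u'\in\mathrm{Pref}(Y),\qquad \mathrm{last}(u')\in S_2,\qquad u'w\notin\mathrm{Pref}(Y),\qquad t(w)=t(v).$$

*Proof.* By increasing $\beta$, assume that it is positive and exceeds all values of $t$ smaller than $t(v)$. Choose $X=\mathrm{Won}(v,\sigma)$ of dimension greater than $\beta$, and let
$$T=\{u:\dim(X\cap[u])>\beta\}.$$
Every $u\in T$ satisfies $t(\mathrm{last}(u))=t(v)$. Let $X'$ consist of the members of $X$ whose prefixes are all in $T$. The set $X\setminus X'$ is a countable union of sets of dimension at most $\beta$. Hence $\dim(X'\cap[u])>\beta$ for all $u\in T$.

For each $u\in T$, pick $x_u\in X'\cap[u]$. These plays are countably many, and none is an atom. So, for each $k\ge1$, they have a cover $U_k$ with $p^\beta(U_k)\le1/k$. Let $Y_k$ consist of the members of $X'$ with no prefix in $U_k$. The set $X'\setminus\bigcup_kY_k$ is covered by every $U_k$, so its dimension is at most $\beta$. Therefore some $Y=Y_k$ has dimension greater than $\beta$.

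Let $u\in\mathrm{Pref}(Y)\subseteq T$. The play $x_u$ has a prefix in $U_k$, so it has a shortest prefix $u'w$ outside $\mathrm{Pref}(Y)$. This prefix extends $u$ and belongs to $T$. Two plays consistent with $\sigma$ separate after $u'$, so $u'$ ends in $S_2$. ∎

**Theorem 2.** *Every plain game with a prefix-independent goal has a dimension-maximal strategy.*

*Proof.* For $j\ge1$, define a set $Y_{v,j}$ of plays from $v$ as follows.

- If $v$ is hard, apply Lemma 3 with $\beta=t(v)-1/j$.
- If $v$ is not hard and $t(v)\ge0$, take a single won play of dimension $t(v)$.
- If $t(v)=-1$, take any single play.

Divide every path into phases, with phase 1 starting at its first state. Phase $j$, started in $v$, lasts while the segment played since its start is in $\mathrm{Pref}(Y_{v,j})$. The first state at which this fails starts phase $j+1$. Let $\sigma$ always take the unique move that continues the current phase.

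Let $u$ end during phase $j$, started in $v$. Since $t(\mathrm{last}(u))\le t(v)$, it suffices to prove $\dim\mathrm{Won}(u,\sigma)\ge t(v)$. If $v$ is not hard, this is immediate from the choice of $Y_{v,j}$.

If $v$ is hard, apply Lemma 3 repeatedly. For every $j'>j$, Player 2 can extend $u$, against $\sigma$, to a path $u'$ at whose last state $v'$ phase $j'$ starts, where $v'$ is hard and $t(v')=t(v)$. Then $\mathrm{Won}(u,\sigma)$ contains $u'\cdot Y_{v',j'}$, whose dimension exceeds $t(v)-1/j'$. ∎

## 4 Memory

We now turn to the lost plays. Let $L\subseteq S^\omega$ be the set of state sequences whose colors are not in $F$. In Lemmas 4–6 and Corollary 1 we fix a weighting, and we assume only that $L$ is Borel, prefix-independent and closed under shuffles.

### 4.1 Positional Strategies with Null Losses

A *bet* at $v\in S_2$ assigns a real number $b(w)>0$ to each successor $w$ of $v$, subject to $\sum_w\lambda(v,w)b(w)\le1$.

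The *betting game* is played on $G$ between Player 1 and an Opponent, who makes the moves of both Players 2 and 3. Player 1 starts with capital 1. In each state of $S_2$ he announces a bet $b$, the Opponent chooses a successor $w$, and the capital is multiplied by $b(w)$. The other moves leave the capital unchanged.

A strategy of the Opponent is *$M$-spoiling from $v$* if, in every play from $v$ that follows it, the state sequence is in $L$ and the capital never exceeds $M$. The proof of the first item below follows the method of [Mar98].

**Lemma 4.**

1. *If there is an $M$-spoiling strategy from $v$, then for every $\sigma$ there is a $\tau$ such that all covers of $\mathrm{Lost}(v,\sigma,\tau)$ have weight at least $1/(2M)$.*
2. *Suppose that each state of $S_1$ has only one successor, and that there is no $M$-spoiling strategy from $v$. Then every set $\mathrm{Lost}(v,\sigma,\tau)$ has a cover of weight at most $1/M$.*

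*Proof.* For item 1, let $\xi$ be $M$-spoiling, and choose numbers $r_n\in(0,1)$ with $\prod_nr_n\ge\frac12$. We build a prefix-closed set $T$ of paths from $v$. To each $u\in T$ we attach a finite betting play that follows $\xi$, has state sequence $u$, and extends the one attached to the parent of $u$. Its capital is denoted by $c(u)$, and $c(u)\le M$.

If $u$ ends in $S_1$, we extend it by $\sigma(u)$. If it ends in $S_3$, we extend it by the move of $\xi$, and we take this move as $\tau(u)$. Outside $T$, the strategy $\tau$ is arbitrary.

If $u$ ends in $z\in S_2$, let $m(w)$ be the supremum of $b(w)$ over the bets $b$ that $\xi$ answers with $w$, or 0 if there are none. This number is at most $1/\lambda(z,w)$. We have $\sum_w\lambda(z,w)m(w)\ge1$. Otherwise $m+\eta$ would be a bet for small $\eta>0$, and $\xi$ could not answer it. For each $w$ with $m(w)>0$, choose a bet that is answered with $w$ and has $b(w)\ge r_{|u|}m(w)$, and use it to add $uw$ to $T$.

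The tree $T$ has no leaves, and for all $u\in T$,
$$\sum_{uw\in T}\lambda(uw)c(uw)\ \ge\ r_{|u|}\,\lambda(u)c(u).$$
Its infinite branches form a compact subset of $\mathrm{Lost}(v,\sigma,\tau)$. Any cover of the latter set thus contains a finite prefix-free cover $U\subseteq T$ of these branches. Iterating the inequality from $v$ down to $U$ gives
$$\tfrac12\le\sum_{u\in U}\lambda(u)c(u)\le M\lambda(U).$$

For item 2, we use Martin's theorem that Borel games with arbitrary sets of moves are determined [Kec95, Theorem 20.5]. It gives Player 1 a way to bet so that the capital exceeds $M$ at some point of every lost play. Fix $\tau$, and let $c(u)$ be the resulting capital after a path $u$ consistent with $\tau$. The minimal such paths with $c(u)>M$ cover the lost plays. By (1) applied to $\lambda(u)c(u)$, their weight is at most $1/M$. ∎

When two betting plays are shuffled, their capitals multiply. This allows us to apply the induction of [Kop06] to spoiling strategies.

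**Lemma 5.** *There is a positional strategy $\sigma$ such that, for each state $v$, either $\mathrm{Lost}(v,\sigma,\tau)$ is null for all $\tau$, or there is an $M$-spoiling strategy from $v$ for some $M$.*

*Proof.* We use induction on the number of edges. If Player 1 has no choices, item 2 of Lemma 4 applies.

Otherwise, pick $z\in S_1$ with at least two outgoing edges, and split these edges into two nonempty sets. Keeping one set or the other gives games $G_1$ and $G_2$. Let $\sigma_i$ be the strategy obtained for $G_i$ by induction, and let $Z_i$ be the set of states where it satisfies the first alternative. By symmetry, we may assume that $z\in Z_1$ or $z\notin Z_1\cup Z_2$.

We show that $\sigma_1$ works in $G$. Let $v\notin Z_1$, and let $\xi_1$ be $M_1$-spoiling from $v$ in $G_1$.

Suppose first that $z\in Z_1$. If a betting play following $\xi_1$ reached $z$ with capital $c>0$, the continuation of $\xi_1$ would be $(M_1/c)$-spoiling from $z$ in $G_1$, by prefix-independence. This contradicts item 1 of Lemma 4. So $z$ is never reached, and $\xi_1$ is also spoiling in $G$.

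Suppose now that $z\notin Z_1\cup Z_2$, and let $\xi_2$ be $M_2$-spoiling from $z$ in $G_2$. The Opponent maintains a betting play $\pi_1$ from $v$ in $G_1$ and a betting play $\pi_2$ from $z$ in $G_2$. Initially $\pi_1$ is active. Whenever Player 1 leaves $z$ by an edge of $G_i$, the play $\pi_i$ is active from that edge on. Each step of the actual play, together with its bet, is appended to the active play $\pi_i$, and the Opponent moves according to $\xi_i$. This is well defined, because at each switch both plays are in $z$.

The actual capital is the product of the two capitals, so it is at most $M_1M_2$. If both $\pi_i$ are infinite, the actual state sequence is a shuffle of two members of $L$. Otherwise, it shares a suffix with the infinite one. In both cases it belongs to $L$. ∎

Call a state $v$ *negligible* if, for every $\varepsilon>0$, some strategy $\sigma'$ ensures that each set $\mathrm{Lost}(v,\sigma',\tau)$ has a cover of weight at most $\varepsilon$. By Lemma 4, there is no spoiling strategy from such a state.

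**Corollary 1.** *There is a positional strategy $\sigma$ such that $\mathrm{Lost}(v,\sigma,\tau)$ is null for all negligible $v$ and all $\tau$.*

### 4.2 Positional α-Optimal Strategies

It remains to treat the states where the least measure is positive and finite. We reduce them to negligible states of another game, by means of a Doob transform. The key estimate adapts the classical upper density argument for Hausdorff measures.

**Lemma 6.** *Some positional strategy $\sigma$ minimizes $\sup_\tau\mu(\mathrm{Lost}(u,\sigma,\tau))$ for every finite path $u$.*

*Proof.* Put
$$f_\sigma(u)=\sup_\tau\mu(\mathrm{Lost}(u,\sigma,\tau))/\lambda(u),\qquad h(v)=\inf_\sigma f_\sigma(v).$$
By Lemma 1 and prefix-independence, $\inf_\sigma f_\sigma(u)=h(\mathrm{last}(u))$, and $f_\sigma(u)=f_\sigma(\mathrm{last}(u))$ when $\sigma$ is positional. It therefore suffices to attain $h$ at every state.

Strategies can be chosen independently after different successors. Hence, for $v=\mathrm{last}(u)$,
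$$
f_\sigma(u)=\begin{cases}f_\sigma(u\,\sigma(u))\\ \sum_w\lambda(v,w)f_\sigma(uw)\\ \max_wf_\sigma(uw)\end{cases}
\qquad
h(v)=\begin{cases}\min_wh(w)&\text{if }v\in S_1,\\ \sum_w\lambda(v,w)h(w)&\text{if }v\in S_2,\\ \max_wh(w)&\text{if }v\in S_3.\end{cases}
\tag{2}
$$

Let $Z=\{v:h(v)=0\}$ and $P=\{v:0<h(v)<\infty\}$. The states of $Z$ are negligible, so Corollary 1 gives a positional strategy $\sigma_0$ that attains $h$ on $Z$. By (2), its plays from $Z$ stay in $Z$. If $P$ is empty, we are done.

Otherwise, call an edge $(v,w)$ *tight* if $h(w)=h(v)$. Let $\hat G$ be the game on $P$ that keeps the tight edges leaving $S_1\cup S_3$, and all edges from $S_2$ into $P$. By (2), every state of $\hat G$ has a successor. For every edge of $G$ within $P$, set $q(v,w)=\lambda(v,w)h(w)/h(v)$. For a path $u$ from $v$ within $P$, this gives
$$q(u)=\lambda(u)\,h(\mathrm{last}(u))/h(v).\tag{3}$$
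On such paths $q$ and $\lambda$ differ by a bounded factor, so they have the same null sets. Moreover, $q$ gives a weighting of $\hat G$ whose values sum to 1 at each state of $S_2$.

Define
$$A=\{v\in P\cap K:h(v)\ge1\},\qquad \hat L=\{x\in L\cap P^\omega: x\text{ visits $A$ finitely often}\}.$$
As a subset of $P^\omega$, the set $\hat L$ is Borel, prefix-independent and closed under shuffles. We take it as the set of losing sequences of $\hat G$.

*Step 1: every state $v$ of $\hat G$ is negligible.* Choose $\eta>0$ and $\gamma\in(0,1)$ such that:

- any two distinct values of $h$ differ by at least $\eta$;
- $h(w)+\eta\le\gamma$ for all $w\in(P\cap K)\setminus A$.

Given $\varepsilon>0$, choose $\sigma$ with $f_\sigma(v)\le h(v)+\varepsilon$. On paths from $v$ consistent with $\sigma$, the excess $e(u)=f_\sigma(u)-h(\mathrm{last}(u))$ is finite and nonnegative. Let $T$ be the set of these paths that lie in $\hat G$, and let $U$ be the set of minimal members of $T$ with $e(u)\ge\eta$.

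Suppose that $u\in T$ has no prefix in $U$ and ends in $S_1$. By (2),
$$0\le h(\sigma(u))-h(\mathrm{last}(u))\le e(u)<\eta,$$
so $\sigma$ takes a tight edge. We can thus choose a strategy $\hat\sigma$ in $\hat G$ that agrees with $\sigma$ on all such paths.

Fix a strategy $\tau$ of Player 3 in $\hat G$, and extend it arbitrarily to $G$. Since $\tau$ takes tight edges in $\hat G$, equations (2) show that $\lambda(u)e(u)$ satisfies the hypothesis of (1) on the members of $T$ consistent with $\tau$. Hence the members of $U$ consistent with $\tau$ have total $\lambda$-weight at most $\varepsilon/\eta$.

Let $X$ be the set of plays of $\hat\sigma,\tau$ from $v$ that are in $\hat L$ and have no prefix in $U$. Then $X\subseteq\mathrm{Lost}(v,\sigma,\tau)$, so $\mu(X)<\infty$. Let $X_n$ consist of the members of $X$ that avoid $A$ from position $n$ on, and let $V$ be any $n$-cover of $X_n$ made of prefixes of its members. Each $u\in V$ ends in $(P\cap K)\setminus A$ and has $e(u)<\eta$, so $f_\sigma(u)\le\gamma$. Therefore
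$$\mu(X_n)\le\sum_{u\in V}\mu(\mathrm{Lost}(u,\sigma,\tau))\le\gamma\,\lambda(V).$$
Taking the infimum over $V$ gives $\mu(X_n)\le\gamma\mu(X_n)$, and so $\mu(X_n)=0$. Thus $X=\bigcup_nX_n$ is null.

It follows that the plays of $\hat\sigma,\tau$ from $v$ in $\hat L$ have a cover of $\lambda$-weight at most $\varepsilon/\eta+\varepsilon$. By (3), Step 1 is proved.

*Step 2: the strategy.* Corollary 1, applied to $\hat G$ with weights $q$, gives a positional strategy $\sigma_1$ whose plays in $\hat L$ form a null set, from every state and against every strategy of Player 3 in $\hat G$. Let the positional strategy $\sigma^*$ follow $\sigma_0$ on $Z$ and $\sigma_1$ on $P$. Elsewhere $h$ is infinite, and its moves are arbitrary.

Fix $v\in P$ and a strategy $\tau$ in $G$. By (2), the plays of $\sigma^*,\tau$ from $v$ stay in $P\cup Z$. Edges from $S_3$ within $P$ have $q\le1$, so $q$ satisfies the hypothesis of (1) on the consistent paths within $P$. Every lost play is of one of four kinds.

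(a) *It enters $Z$.* These plays form a countable union of null sets.

(b) *It stays in $P$, and Player 3 takes infinitely many non-tight edges.* Let $\theta\in(0,1)$ bound $q$ on such edges, and let $j(u)$ count them in $u$. Apply (1) to $q(u)\theta^{-j(u)}$. The minimal consistent paths with $j(u)=k$ then have $q$-weight at most $\theta^k$. So these plays form a null set.

(c) *It stays in $P$, Player 3 takes finitely many non-tight edges, and $A$ is visited finitely often.* After some prefix $u$, the play continues as a play of $\hat G$ in $\hat L$. This continuation follows $\sigma_1$. It also follows the strategy in $\hat G$ obtained from $\tau$ after $u$ by replacing its non-tight moves with tight ones. Taking the union over $u$, these plays form a null set.

(d) *It stays in $P$ and visits $A$ infinitely often.* For each such play, take its shortest prefix of length at least $n$ that ends in $A$. These prefixes form a prefix-free $n$-cover $U_n$. Since $h\ge1$ on $A$, (3) and (1) give
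$$\lambda(U_n)\le h(v)\,q(U_n)\le h(v).$$

Altogether, $\mu(\mathrm{Lost}(v,\sigma^*,\tau))\le h(v)$. ∎

We can now combine the exponents.

**Theorem 3.** *In every game whose goal is Borel, prefix-independent and concave, Player 1 has a positional strategy that is $\alpha$-optimal for all $\alpha\in[0,1]$.*

*Proof.* There are finitely many positional strategies. If each failed for some exponent, then some finite set of exponents would defeat them all. So it suffices to treat finite sets of exponents, which we do by induction. Lemma 6 handles a single exponent.

Let $N_\alpha$ be the set of states where the function $h$ associated with $\mathcal H^\alpha$ is finite. By Lemma 2, this set grows with $\alpha$. Suppose that $\sigma'$ is positional and optimal for finitely many exponents, the largest being $\alpha$. Let $\beta>\alpha$, and let $\sigma''$ be positional and $\beta$-optimal. Define $\sigma$ to be $\sigma'$ on $N_\alpha$ and $\sigma''$ elsewhere.

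By (2), the plays of $\sigma'$ from $N_\alpha$ stay in $N_\alpha$, so $\sigma$ has the same plays from these states. Outside $N_\alpha$, every strategy has infinite value for the old exponents. Hence $\sigma$ is still optimal for them.

For any $v$ and $\tau$, the plays of $\mathrm{Lost}(v,\sigma,\tau)$ that avoid $N_\alpha$ belong to $\mathrm{Lost}(v,\sigma'',\tau)$. The others form a countable union of sets of finite $\mathcal H^\alpha$-measure, which has $\mathcal H^\beta$-measure zero by Lemma 2. So $\sigma$ is also $\beta$-optimal. ∎

In plain games, this strategy can be combined with the one of Theorem 2.

**Theorem 4.** *Every plain game whose goal is Borel, prefix-independent and concave has a Hausdorff-optimal strategy. It can be chosen positional on the states from which Player 1 can win with positive probability.*

*Proof.* Let $\ell(v)$ be the least probability of losing from $v$, and let $R=\{v:\ell(v)=1\}$. By (2), no edge leaves $R$. Let $\sigma$ follow the strategy $\sigma^*$ of Theorem 3 outside $R$, and a dimension-maximal strategy inside $R$. All strategies lose almost surely from $R$, so $\sigma$ is 1-optimal.

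Consider a path that ends in $v$, and let $\alpha<1$. If $\ell(v)>0$, the lost plays of every strategy have infinite $\mathcal H^\alpha$-measure, by Lemma 2. If $\ell(v)=0$, then $\sigma^*$ never reaches $R$ from $v$, so $\sigma$ and $\sigma^*$ have the same plays. Thus $\sigma$ is $\alpha$-optimal.

If $v\notin R$, the won plays have positive probability, and hence dimension 1. If $v\in R$, their dimension is maximal by construction. ∎

Example 2 shows that infinite memory may be needed in $R$, even for a Büchi goal.

The product of a game with a deterministic parity automaton preserves paths, branching states and weights. This extends the results to other goals, at a cost in memory.

**Corollary 2.** *If the goal is recognized by a deterministic parity automaton, then some strategy using that automaton as its memory is $\alpha$-optimal for all $\alpha$. If the game is also plain, it has a Hausdorff-optimal strategy, possibly with infinite memory.*

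**Computing the least dimension.** We consider parity goals, where a play is won if the largest color seen infinitely often is even. We may assume that the colors are $0,\dots,k$, with $k\le|S|$.

We use the following result. A monotone map $\Phi:(2^S)^{k+1}\to2^S$ defines a parity game $\Gamma$. From a state $v$, Player 1 picks sets with $v\in\Phi(X_0,\dots,X_k)$. His opponent then picks a priority $i$ and a next state in $X_i$. A player who cannot move loses. The winning region of Player 1 is the nested fixpoint of $\Phi$. It can be computed in time quasi-polynomial in $|S|$, counting each evaluation of $\Phi$ as one step [HS21, ANP21].

**Theorem 5.** *Consider plain games with a parity goal.*

1. *Given rational weights in binary, the set $Z$ of states from which Player 1 can make the lost plays null is computable in quasi-polynomial time. Membership in $Z$ is in $\mathrm{NP}\cap\mathrm{coNP}$.*
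2. *The number $\min_\sigma\dim\mathrm{Lost}(v,\sigma)$ can be approximated within $2^{-b}$ in time quasi-polynomial in $|S|$ and polynomial in $b$.*

When all weights are 1, the problem in item 1 is exactly that of solving a parity game.

*Proof.* For even $i$, let $\Phi_i(X)$ be the set of states of color $i$ from which Player 1 can force the next state to be in $X$.

For odd $i$, consider a *round* that ends on the first visit to $X$ after at least one step. Let $\Phi_i(X)$ be the set of states from which Player 1 has a strategy with two properties:

- all states visited before the round ends have color at most $i$;
- the plays on which the round never ends form a null set.

The map $\Phi(X_0,\dots,X_k)=\bigcup_i\Phi_i(X_i)$ is monotone. In $\Gamma$, we may assume that Player 1 names one pair $(i,X)$ with $v\in\Phi_i(X)$.

*The map $\Phi$ is computable in polynomial time.* Let $i$ be odd. Redirect each edge into $X$ to an absorbing *final* copy of its target. Delete the states from which Player 2 can force a visit to a non-final state of color greater than $i$.

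For vectors $c$ on the remaining states, with entries in $[0,1]$, let $(\Psi c)(v)$ be 0 if $v$ is final. Otherwise, let it be $\min_wc(w)$ on $S_1$ and $\min\{1,\sum_w\lambda(v,w)c(w)\}$ on $S_2$. By induction, $(\Psi^n\mathbf 1)(v)$ is the least weight, over all strategies, of a cover by paths of length at most $n$ of the plays from $v$ whose first $n$ states are non-final. By compactness, the limit $c^*(v)$ is the infimum of the cover weights of the plays that never reach a final state.

Apply Corollary 1 to the goal of visiting final states infinitely often. It shows that a remaining non-final state $v$ is in $\Phi_i(X)$ exactly when $c^*(v)=0$. Since $\Psi$ is monotone and continuous, $c^*$ is the greatest solution of $c\le\Psi c$. This is a system of linear inequalities, so linear programming finds $c^*$.

*If Player 1 wins $\Gamma$ from $v$, then $v\in Z$.* He plays $G$ in rounds, as directed by his strategy in $\Gamma$, with even rounds lasting one step. The plays with an unending round form a countable union of null sets. On any other play, the largest priority $i$ chosen infinitely often is even. Color $i$ then occurs infinitely often and larger colors do not, so the play is won.

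*Player 1 wins $\Gamma$ from every state of $Z$.* Take $\sigma$ from Corollary 1. Let $H$ be the graph on $Z$ formed by the edges of $\sigma$ and all edges of Player 2; none of these leaves $Z$. For odd $i$, consider the subgraph of $H$ on the colors at most $i$. Call a strongly connected component of it *bad* if it contains a cycle through color $i$. Any two bad sets are nested or disjoint.

We claim that the weight matrix of $H$ on a bad set $D$ has spectral radius $r<1$. Let $y>0$ be its Perron eigenvector. The numbers $\lambda(v,w)y(w)/(r\,y(v))$ define an irreducible Markov chain on $D$, almost all of whose plays are lost. If $r\ge1$, the probability of a path $u$ in this chain is at most a constant times $\lambda(u)$. The lost plays of $\sigma$ would then not be null. This proves the claim, and it follows that the plays of $H$ that stay in $D$ form a null set.

Player 1 can therefore move in $\Gamma$ as follows. In a maximal bad set $D$, he names the largest color of $D$ and the set of $H$-successors of $D$ outside $D$. In any other state, he names its color and its $H$-successors.

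Suppose that this strategy allows a cycle whose largest priority $i$ is odd. Expand each step from a maximal bad set into a path of $H$ through a state of largest color in that set. The result is a closed walk of $H$ with largest color $i$, which must lie inside one maximal bad set $D$. But every step of the strategy from $D$ leaves $D$, a contradiction.

Hence $Z$ is the winning region of $\Gamma$, and the time bound follows. A positional winning strategy in $\Gamma$ is a certificate that can be checked in polynomial time. The complement of $Z$ is a nested fixpoint of the dual of $\Phi$, so it has such certificates too.

For item 2, first use weights 1 to test whether the least dimension $d$ is $-1$. If it is not, given $\alpha\in[0,1]$ and $\varepsilon=2^{-b-2}$, compute rational weights with $p^{\alpha+\varepsilon}\le\lambda\le p^\alpha$. If $v\in Z$, then $d\le\alpha+\varepsilon$, and otherwise $d\ge\alpha$. Binary search needs $O(b)$ such tests. ∎

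## 5 Conclusions and Future Work

Admissibility and optimality look at the two ends of a scale of Hausdorff measures. For Borel, prefix-independent, concave goals, one positional strategy minimizes the lost plays along the whole scale. In plain games, the dimension of the won plays can be maximized as well, but this may require infinite memory.

Several questions remain open. We have not characterized the goals for which Theorem 3 holds. Theorems 2, 4 and 5 are proved only for plain games. We also do not know whether the problem in item 1 of Theorem 5 reduces in polynomial time to ordinary parity games.

## Appendix: Additional Examples

**Example 2 (dimension-maximal strategies may need infinite memory).** Let $S_1=\{a,e\}$ and $S_2=\{b,c\}$, with edges
$$a\to b,c\qquad b\to a,b\qquad c\to a,e\qquad e\to e.$$
The goal is to visit $c$ infinitely often.

Let $\sigma_k$ move to $c$ on every $k$-th visit to $a$, and to $b$ otherwise. Let $\nu$ be the distribution on its plays from $a$ in which Player 2 is uniform at $b$ and always returns from $c$ to $a$. Almost all of these plays are won. At most a fraction $1/k$ of the moves of Player 2 in any prefix are made at $c$, so $\nu([u])\le p(u)^{1-1/k}$. Every cover of $\mathrm{Won}(a,\sigma_k)$ thus has $p^{1-1/k}$-weight at least 1. Hence $t(a)=1$.

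A finite-memory strategy yields a Markov chain with some finite number $N$ of states. After any prefix of a won play, $e$ is reached within $N$ steps with probability at least $2^{-N}$. The set $U_n$ of prefixes of length $nN$ of won plays therefore has $p(U_n)\le(1-2^{-N})^n$. Each of its members has probability at least $2^{-nN}$, so
$$p^\alpha(U_n)\le2^{(1-\alpha)nN}(1-2^{-N})^n.$$
This tends to 0 for some $\alpha<1$, so the won plays have dimension less than 1.

**Example 3 (the measure of the won plays cannot always be maximized after every history).** In Example 2, replace the edge $c\to a$ by a loop on $c$. There is now exactly one won play from $c$, and its $\mathcal H^0$-measure is 1. From $a$, Player 1 obtains infinitely many won plays by moving to $b$ once and to $c$ on his return. A strategy maximizing the $\mathcal H^0$-measure of the won plays after every history could therefore never move to $c$. It would then win no play from $a$, a contradiction.
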